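# Concurrency Problems with Exponential DPLL(T) Proofs over Arbitrary Linear Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hadarean, Horn and King showed that two partial-order encodings of a counter shared by $N$ threads need $N!$ theory lemmas when proofs use only the input atoms. They proposed larger alphabets as a remedy. We show that new linear inequalities are not enough. Both encodings, with real clocks and integer or real values, need proofs of size $2^{\Omega(N^{1/4})}$ even when clauses may contain any number of new inequalities over the input variables, of any arity and with any rational coefficients. This remains true however far the asserted upper bound on the counter is raised. The same method gives a dichotomy for safe programs whose threads each read a finite-valued variable and write back a fixed function of it. With unbounded clocks, the cubic encoding either has polynomial proofs over its own atoms, or needs size $2^{\Omega(N^{1/4})}$ even with all linear clock atoms and all value predicates. In contrast, auxiliary variables give polynomial proofs for the counter, and bounded integer clocks give polynomial proofs for the finite-valued programs.

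## 1 Introduction

Bounded model checkers for concurrent software often describe all interleavings of a program by one formula, in which clock variables order the memory accesses [1, 9]. An SMT solver must then refute this formula. Hadarean, Horn and King [7] studied the program in which $N$ threads increment a shared counter and another thread asserts that the counter is at most $N$. They proved that every DPLL(T) proof over the atoms of the input contains $N!$ theory lemmas, and they posed the program as a challenge to the SMT community.

Their argument depends on the fixed alphabet, and they suggested that solvers should leave it. Several procedures do so [4, 12, 13]. In linear arithmetic, branching, cuts and Fourier–Motzkin explanations all create new inequalities. For a counter, the obvious candidates are inequalities that add up the values seen by many threads. The question is whether any choice of such atoms gives a short proof.

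We show that none does. The reason also changes the diagnosis of the problem. The proofs cannot efficiently establish *any* upper bound on the counter, because they cannot carry out an induction along an execution. The same obstacle appears without any arithmetic on values: the program whose threads all execute $x:=x$ is exponentially hard too.

We use the proof system of Robere, Kolokolova and Ganesh [17], which permits new literals. Over linear inequalities it is a semantic version of Krajíček's R(CP) [10]. The closest lower bound we know is due to Hirsch and Sluch [8]. They construct formulas that are exponentially hard for dag-like R(CP) with arbitrary coefficients once the Boolean bounds on the variables are dropped. We share with them the idea of choosing large values for unbounded variables after seeing the proof. Their formulas contain gadgets designed for this purpose. Ours are given in advance, and they tie the variables together by long disjunctions of equalities.

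**Contributions.**

1. We give a criterion for lower bounds on proofs with new atoms (Theorem 2.3).
2. We prove a $2^{\Omega(N^{1/4})}$ bound for both encodings of the challenge problem, with real clocks and arbitrary new linear inequalities over the input variables (Theorem 4.2). New equalities are allowed too, with a limit on their unnegated occurrences in each clause.
3. We prove a dichotomy for safe programs in which every thread applies the same update to one finite-valued variable, when clocks are unbounded (Theorem 4.3). For the cubic encoding it needs no limit on equalities.
4. We give short proofs that use auxiliary variables or bounded clocks. We also show that the limit on equalities in (2) cannot be dropped when values are integers and the asserted bound is $N^2$.

**Organization.** Section 2 develops the criterion, with one lemma proved in Appendix A. Section 3 describes the programs and their encodings. Section 4 contains the lower bounds and Section 5 the short proofs. Section 6 discusses related work and open questions.

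## 2 Layouts and Tame Clauses

Our criterion concerns formulas that can be satisfied, except at the gaps, by arranging threads along a line.

**Proofs.** Let $\phi$ be a set of clauses in a theory $\mathcal T$, and let $\mathcal A$ be a set of atoms that includes those of $\phi$. A *proof over $\mathcal A$* is a sequence of clauses ending in the empty clause. Each is a clause of $\phi$, a $\mathcal T$-valid clause over $\mathcal A$, or a resolvent of two earlier clauses. The *size* of a proof is its number of clauses. A proof is *fixed-alphabet* if it uses only atoms of $\phi$.

**Layouts.** Number the threads $0,\dots,N$. Fix a period $L\ge1$ and an integer $B\ge N$. A *frame* $F$ partitions the threads into

- an ordered list of *early* threads,
- nonempty sets called *caps*, one of which contains thread $0$, and
- *floating* threads, each labelled with a residue modulo $L$.

A *placement* of $F$ is a vector of positions $z\in\mathbb Z^{N+1}$ with the following properties.

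- **(P1)** The early threads are at $0,1,2,\dots$ in list order. All other positions exceed $B$.
- **(P2)** Two distinct threads share a position exactly when they belong to the same cap.
- **(P3)** Caps are at multiples of $L$. The position of a floating thread has the residue it is labelled with.
- **(P4)** If thread $i$ belongs to a cap, no thread is at $z_i+1$.

Thread $j$ is *stranded* if $z_j>0$ and no thread is at $z_j-1$. A *layout* of $\phi$ gives a $\mathcal T$-interpretation for every pair $(F,z)$, subject to one requirement: for each clause of $\phi$ there is a thread $j$ such that the clause is true whenever $j$ is not stranded.

**Tame clauses.** Under a layout, each literal becomes a condition on $(F,z)$. A *form* is an affine function $\ell(z)=\alpha+\sum_i\alpha_i z_i$. We distinguish three kinds of condition.

- A *link* is a condition $z_j=z_i+1$ with $i\ne j$.
- A condition is *governed* by $\ell$ if its truth depends only on $F$ and the sign of $\ell(z)$.
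- A condition governed by $\ell$ is *one-sided* if it is true whenever $\ell(z)<0$ and false whenever $\ell(z)>0$.

A condition that depends only on $F$ is one-sided, with $\ell=0$. A literal is *tame* if it is a link or a disjunction of at most two one-sided conditions. In particular, negated links are tame. A clause is *$k$-tame* if all its literals are tame, apart from at most $k$ literals that are governed by forms.

Throughout this section and Appendix A, $N$ is sufficiently large in terms of $L$ alone, and

$$k=\Big\lfloor \tfrac1{51}(N/L)^{1/4}\Big\rfloor,\qquad m=12k,\qquad h=76k,\qquad \kappa=3h,\qquad t=3k\kappa=684k^2. \tag{1}$$

Suppose that $\Pi$ is a proof of size at most $2^{k-2}$ whose clauses are $k$-tame under some layout. Delete the clauses not used in deriving the empty clause. Every remaining atom is the pivot of a resolution step, so there are at most $2^{k-1}$ literals. Fix one description of each. Altogether at most $2^k$ forms occur. For a clause $C$, let

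- $\mathcal L_C$ be the set of forms of the one-sided conditions in its tame literals,
- $\mathcal X_C$ be the set of at most $k$ forms governing its remaining, non-tame literals, and
- $G_C$ be the graph on the threads with an edge $\{i,j\}$ for each link $z_j=z_i+1$ in $C$.

**Configurations.** A *stratification* gives each thread a level $\lambda(i)\in\{0,\dots,m\}$, with $\lambda(0)=m$, and orders the threads of level $0$. It also marks some threads $i\neq0$ of positive level as floating and gives them residues. This defines a frame. The threads of level $0$ are early, and the non-floating threads of each positive level, if there are any, form a cap.

A *configuration* $y$ gives every floating thread a negative integer *offset* with the prescribed residue. Offsets within one level must be distinct. Threads in caps have offset $0$. For every sufficiently large multiple $\Omega$ of $L$, the positions

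$$z_i=\Omega^{\lambda(i)}+y_i\qquad(\lambda(i)>0),$$

together with the early positions, form a placement. Each form then has the value

$$\ell(z)=\sum_{g=1}^m A_g(\ell)\,\Omega^g+\hat\ell(y),\qquad A_g(\ell)=\sum_{\lambda(i)=g}\alpha_i,\qquad \hat\ell(y)=\beta+\sum_{\lambda(i)>0}\alpha_i y_i ,$$

where $\beta$ collects the constant term and the early threads. Call $\ell$ *balanced* if all the $A_g(\ell)$ vanish.

As $\Omega\to\infty$, a balanced form has the sign of $\hat\ell(y)$. Any other form has a nonzero limiting sign that does not depend on $y$. Hence every literal of $\Pi$ has a limiting truth value, which we call its value *at $y$*. For a set $K$ of threads, $y^K$ denotes $y$ with all coordinates outside $K$ set to $0$.

**Lemma 2.1.** *There is a stratification under which every clause $C$ of $\Pi$ is either true at all configurations or has the following three properties.*

- **(G1)** *Let $P_C$ be the set of floating threads that have a positive coefficient in a balanced form of $\mathcal L_C$, or a nonzero coefficient in a balanced form of $\mathcal X_C$. Then $|P_C|\le3k$.*
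- **(G2)** *There is a set $H_C$ of at most $64k$ floating threads with this property. For every set $J$ of at most two floating threads outside $H_C$, every positive level and every residue, more than $2t$ floating threads of that level and residue have no $G_C$-neighbour in $J$.*
- **(G3)** *Let $C$ be false at $y$, and let $K$ be a set of at most $\kappa$ floating threads. Then there is a set $Q$ of at most $t$ floating threads outside $K$ such that every balanced $\ell\in\mathcal L_C$ with $\hat\ell(y^K)<0$ has a nonzero coefficient on some thread of $Q$.*

The proof, in Appendix A, chooses the stratification at random. Its three ingredients have separate jobs. The many levels unbalance every form that mentions many threads. The early threads satisfy any clause whose negation bounds too many threads from below. The caps do the same for bounds from above. What remains leaves almost all floating threads free to move.

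We use this freedom to fill gaps. On each positive level, call offset $0$ *occupied*, and call a negative offset occupied if a floating thread of that level has it. The *demand of a level* is that its offset $-1$ be occupied. The *demand of a floating thread* $j$ is that offsets $y_j-1$ and $y_j+1$ of its level be occupied.

**Lemma 2.2.** *Let $C$ satisfy (G1)–(G3). Suppose $C$ is false at a configuration $y$ that meets the demands of all positive levels and of all threads in $H_C$. Then for every set $I$ of at most $2h$ demands, $C$ is false at some configuration that meets $I$.*

*Proof.* Let $K$ consist of $P_C$, $H_C$, the floating threads at offset $-1$, and the floating threads directly next to a member of $H_C$ on its level. Then $|K|\le3k+3\cdot64k+12k\le\kappa$. Take $Q$ from (G3), and let $I'$ be the set of threads whose demands are in $I$.

We build a configuration $y'$ in three steps. A *fresh* thread is a floating thread outside $K\cup Q\cup I'$ that has not been chosen before. We choose at most $4h$ of them. At most $t+9h\le2t$ floating threads are therefore unavailable at any time, so (G2) always supplies a fresh one.

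1. The threads of $K$ keep their offsets. This meets the demands of all levels and of $H_C$.
2. For each $j\in I'\cap K$, fill each unoccupied offset next to $j$. By step 1, such an offset is next to neither offset $0$ nor a member of $H_C$. So the at most two threads already placed beside it are floating and lie outside $H_C$. Fill it with a fresh thread of the right level and residue that is a $G_C$-neighbour of neither.
3. For each $j\in I'\setminus K$, choose two fresh threads of its level that are not $G_C$-neighbours of $j$, with the residues needed to stand on either side of $j$. Place each such triple at consecutive offsets below $-M$. Place every remaining floating thread on its own below $-M$. Respect the residues, and leave an empty offset on both sides of each triple and each single thread. The number $M$ is chosen below.

The configuration $y'$ meets $I$, and all threads of $Q$ lie below $-M$. We check that $C$ is false at $y'$.

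Consider a link that is true at $y'$. If both its threads are early, in a cap or in $K$, it is also true at $y$, so it is not in $C$. Otherwise one of its threads was chosen not to be a $G_C$-neighbour of the other. Again the link is not in $C$.

An unbalanced form has the same sign at $y$ and $y'$. So does a balanced form that mentions no floating thread outside $K$. The conditions of $C$ governed by these forms remain false. Since $P_C\subseteq K$, this covers all of $\mathcal X_C$.

Finally, let $\ell\in\mathcal L_C$ be balanced and mention a floating thread outside $K$. None of its coefficients on such threads is positive, so

$$\hat\ell(y')=\hat\ell(y^K)+\sum_{i\text{ floating},\ i\notin K}|\alpha_i|\,|y'_i| ,$$

and the sum is positive. If $\hat\ell(y^K)\ge0$, then $\hat\ell(y')>0$. Otherwise $\ell$ mentions a thread of $Q$, and $\hat\ell(y')>0$ once $M$ is large enough. In both cases the one-sided conditions with form $\ell$ are false. There are finitely many forms, so one $M$ serves for all. ∎

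**Theorem 2.3.** *Let $N$ be sufficiently large in terms of $L$, and let $k$ be as in (1). Suppose $\phi$ has a layout of period $L$, for any $B\ge N$. Then every proof for $\phi$ whose clauses are $k$-tame under that layout has size greater than $2^{k-2}$.*

*Proof.* Suppose not, take $\Pi$ as above, and apply Lemma 2.1. Call a clause *cheap* if there are at most $h$ demands such that the clause is true at every configuration that meets them. We show by induction that all clauses of $\Pi$ are cheap.

Theory lemmas are true at every configuration. An input clause is true unless its thread $j$ is stranded. Early threads are never stranded. For any other $j$, stranding is excluded by one demand, that of $j$ or that of its level.

Let $C$ be a resolvent of two cheap clauses. It is true whenever a certain set of at most $2h$ demands is met. If $C$ is not true everywhere, it satisfies (G1)–(G3). Lemma 2.2 then shows that $C$ is true whenever the demands of the levels and of $H_C$ are met. There are at most $12k+64k=h$ of these, so $C$ is cheap.

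Thus the empty clause is cheap. It is false everywhere, so it satisfies (G1)–(G3). Its graph has no edges, so we may take its set $H_C$ to be empty. By (G2), some configuration meets the demands of all levels. Lemma 2.2 now says that any $2h$ demands can be met together, which contradicts cheapness. ∎

## 3 Challenge problem and finite-valued variants

An *update program* consists of a domain $D$, an initial value $d_0\in D$ for a shared location $x$, a function $f:D\to D$ and a set $\mathit{Bad}\subseteq D$. Its threads are as follows.

| Thread $0$ | Thread $i$, for $1\le i\le N$ |
|---|---|
| $v_0:=[x]$ | $v_i:=[x]$ |
| **assert** $v_0\notin \mathit{Bad}$ | $[x]:=f(v_i)$ |

The *counter with bound $B$* has $D=\mathbb Z$ or $\mathbb R$, $d_0=0$, $f(v)=v+1$ and $\mathit{Bad}=\{v:v>B\}$. The challenge problem of [7] is the case $B=N$.

When $D$ is finite, we keep $D,d_0,f,\mathit{Bad}$ fixed as $N$ grows. Such a program is *safe* if no value $f^n(d_0)$ with $n\ge 0$ is bad. A value $u$ is *periodic*, with period $L\ge1$, if $f^L(u)=u$.

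**Partial-order encodings.** We use the two encodings of [7], which come from [1, 9]. All guards are true for these programs, so we omit them.

The events are the reads $r_0,\dots,r_N$, the writes $w_1,\dots,w_N$ and the initial write $w_*$. Each event $e$ has a clock $c_e$ and a selector $s_e$. Read $r_j$ has a value $rv_j$, and in the quadratic encoding a further clock $\mathit{sup}_{r_j}$. Put $\mathit{val}(w_*)=d_0$ and $\mathit{val}(w_i)=f(rv_i)$. Both encodings contain the unit clause $rv_0\in\mathit{Bad}$ and all instances of

$$
\begin{array}{ll}
\mathbf{PPO} & c_{w_*}<c_{r_j},\qquad c_{w_*}<c_{w_i},\qquad c_{r_i}<c_{w_i}\\
\mathbf{WW} & c_w\ne c_{w'},\qquad s_w\neq s_{w'}\qquad (w\ne w')\\
\mathbf{RW} & c_w\ne c_r\\
\mathbf{RF_{TO}} & \bigvee_w\, s_w=s_r\\
\mathbf{RF} & s_w=s_{r_j}\Rightarrow c_w<c_{r_j},\qquad s_w=s_{r_j}\Rightarrow \mathit{val}(w)=rv_j .
\end{array}
$$

The cubic encoding $\phi^3$ adds

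$$\mathbf{FR}\qquad (s_w=s_r\wedge c_w<c_{w'})\Rightarrow c_r<c_{w'}.$$

The quadratic encoding $\phi^2$ instead adds

$$\mathbf{SUP}\qquad s_w=s_r\Rightarrow c_w=\mathit{sup}_r,\qquad c_w\le c_r\Rightarrow c_w\le \mathit{sup}_r .$$

A clock disequality may equally be written as a disjunction of two strict inequalities.

Clocks, selectors and values are the three *sorts* of variable. We call an equality atom *compound* if it is neither an input atom nor an equality between two variables of the same sort.

## 4 Lower Bounds for the Two Encodings

One layout serves both encodings. Fix a rational $\delta$ with $0<\delta<1/N$. For $i\ge1$, let $\delta_i=i\delta$ if thread $i$ is in a cap, and $\delta_i=0$ otherwise. Set

$$c_{w_*}=-1,\quad c_{r_j}=2z_j,\quad c_{w_i}=2z_i+1+\delta_i,\quad \mathit{sup}_{r_j}=2z_j-1,\quad s_w=c_w,\quad s_{r_j}=2z_j-1 . \tag{2}$$

**Lemma 4.1.** *Suppose that for each $(F,z)$ the values are chosen so that $rv_0\in\mathit{Bad}$, $rv_j=d_0$ whenever $z_j=0$, and $rv_j=f(rv_i)$ whenever $z_j=z_i+1$. Then (2) gives a layout of $\phi^3$ and of $\phi^2$. Every equality between two clocks or two selectors is a link or depends only on $F$.*

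*Proof.* **PPO** is immediate. Write clocks are distinct by (P2) and the choice of the $\delta_i$, and none is an even integer. This gives **WW** and **RW**.

The equality $s_{w_*}=s_{r_j}$ holds exactly when $z_j=0$, which depends only on $F$. By (P4), $s_{w_i}=s_{r_j}$ holds exactly when $z_j=z_i+1$. In either case the selected write has clock $2z_j-1$ and the right value. This gives **RF** and the first part of **SUP**.

By (P4) again, no write clock lies in $(2z_j-1,\,2z_j]$. This gives **FR** and the rest of **SUP**. The clause $\mathbf{RF_{TO}}$ for $r_j$ fails only if $j$ is stranded.

For the last claim, $c_w=\mathit{sup}_r$ is equivalent to $s_w=s_r$. Two distinct reads have equal clocks, suprema or selectors exactly when their threads share a cap. All other equalities between distinct clocks or distinct selectors are always false. ∎

In the next theorem, values range over $\mathbb Z$ or $\mathbb R$, and clocks and selectors range over $\mathbb R$. A *linear atom* is any linear equality or inequality with rational coefficients in the variables of the encoding. It may mix the three sorts. The theorem also covers uninterpreted selectors, since they only reduce the supply of atoms and lemmas.

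**Theorem 4.2.** *Let $N$ be sufficiently large, let $k=\lfloor N^{1/4}/51\rfloor$, and let $B\ge N$ be any integer. Consider a proof over linear atoms for either encoding of the counter with bound $B$. If each clause contains at most $k$ unnegated compound equalities, the proof has size greater than $2^{k-2}$. In particular, this holds for every proof whose new atoms are inequalities.*

*Proof.* Take $L=1$ and $rv_j=z_j$. Lemma 4.1 applies, since $z_0>B$.

Write each atom of the proof as $\tau<0$, $\tau\le0$ or $\tau=0$, where the term $\tau$ has integer coefficients and constant. Under the layout,

$$\tau=\ell(z)+\eta(F).$$

Here $\ell$ is an integer form that does not depend on $F$ or $\delta$, and $\eta(F)$ is a fixed linear combination of the $\delta_i$. The proof has finitely many atoms, so we can choose $\delta$ such that $|\eta(F)|<1/2$ for all of them and all $F$. Then $\tau$ has the sign of $\ell(z)$ when $\ell(z)\ne0$. Otherwise its sign depends only on $F$.

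It follows that every inequality, negated or not, is one-sided with form $\ell$ or $-\ell$. A negated equality is the disjunction of $\tau<0$ and $-\tau<0$, so it is tame. An unnegated equality is governed by $\ell$.

Unnegated equalities that are not compound are tame. For clocks and selectors this is part of Lemma 4.1. The atom $rv_i+1=rv_j$ is a link, or is always false when $i=j$. The atoms $0=rv_j$ and $rv_i=rv_j$ depend only on $F$.

Every clause is therefore $k$-tame, and Theorem 2.3 applies. ∎

Now let $D$ be finite. Clocks range over $\mathbb Z$ or $\mathbb R$, and selectors are uninterpreted. Let $\mathcal A^*$ consist of the equalities between selectors and all atoms

$$\sigma\ \bowtie\ \psi(rv_0,\dots,rv_N),\qquad {\bowtie}\in\{<,\le,=\}. \tag{3}$$

Here $\sigma$ is a rational linear combination of clocks, and $\psi:D^{N+1}\to\mathbb R$ is any function. Taking $\sigma=0$ gives every predicate on the values.

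**Theorem 4.3.** *Fix a safe update program with finite domain $D$.*

1. *If no bad value is periodic, then $\phi^3$ and $\phi^2$ have fixed-alphabet proofs of size $O(N^{|D|})$.*
2. *If some bad value has period $L$, then every proof for $\phi^3$ over $\mathcal A^*$ has size $2^{\Omega(N^{1/4})}$. The same holds for $\phi^2$ if each clause has at most $k$ unnegated compound equalities involving clocks, with $k$ as in (1).*

*Proof.* (1) Let $d=|D|$ and $i_0=0$. For each sequence $i_1,\dots,i_n$ of distinct writing threads with $n\le d$, we derive the clause

$$\bigvee_{e=1}^{n}\ s_{w_{i_e}}\ne s_{r_{i_{e-1}}}$$

by downward induction on $n$.

For $n=d$, these selections and **RF** force $rv_0\in f^d(D)$. Every value in $f^d(D)$ is periodic, so none is bad. One theory lemma and $O(d)$ resolution steps give the clause.

For $n<d$, resolve on the clause $\mathbf{RF_{TO}}$ for $r_{i_n}$. Selecting a new thread is excluded by induction. Selecting $w_*$ forces $rv_0=f^n(d_0)$, which is not bad. Selecting one of $w_{i_1},\dots,w_{i_n}$ creates a cycle of strict clock inequalities. Each case takes $O(d)$ steps.

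The case $n=0$ is the empty clause, and the total size is $O(N^d)$.

(2) Let $u$ be bad with $f^L(u)=u$, and take $B=N$. Put $rv_j=f^{z_j}(d_0)$ for early threads and $rv_j=f^{z_j}(u)$ for all others. By (P1), no link joins an early thread to a thread that is not early. By (P3), $rv_0=u$. So Lemma 4.1 applies. Moreover, all values depend only on $F$, and hence so do all atoms (3) with $\sigma=0$.

Scale the remaining atoms (3) of the proof so that $\sigma$ has integer coefficients. As before, choose $\delta$ so that $\sigma=\ell(z)+\eta(F)$ with $\ell$ an integer form and $|\eta(F)|<1/2$. Let $\Gamma$ bound $|\psi|$ for all these atoms.

For $\phi^2$, multiply all clocks by an integer $\Lambda>2\Gamma$ that makes them integral. The result is still a layout. The number $\Lambda(\ell(z)+\eta(F))-\psi$ has the sign of $\ell(z)$ when $\ell(z)\neq0$, and otherwise depends only on $F$. As in Theorem 4.2, all clauses are $k$-tame.

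For $\phi^3$, first add a small rational constant $\varepsilon_e$ to each clock $c_e$, leaving the selectors alone. Distinct clocks that $\phi^3$ compares differ by at least $\min(\delta,1-N\delta)$, so small shifts preserve the layout. They also preserve $|\eta(F)|<1/2$.

There are finitely many frames and atoms. By avoiding finitely many hyperplanes, we can therefore choose the $\varepsilon_e$ so that $\eta(F)\ne0$ for every frame and every $\sigma\neq0$ in the proof. Now multiply the clocks by an integer $\Lambda$ that makes them integral and satisfies $\Lambda|\eta(F)|>\Gamma$ in all these cases. Since $|\ell(z)+\eta(F)|\ge|\eta(F)|$, every equality (3) with $\sigma\ne0$ is always false, and every inequality is one-sided. All literals are thus tame.

In both cases Theorem 2.3 gives the bound. ∎

**Example 4.4.** Take $D=\{0,1\}$, $d_0=0$, $f(v)=v$ and $\mathit{Bad}=\{1\}$. Every thread writes back what it read, and the assertion says that $x$ is still $0$. This program falls under case 2. More generally, if $f$ is a permutation, then every safe program with $\mathit{Bad}\ne\emptyset$ does. Adding $2$ to a machine word that starts at $0$, and asserting that it stays even, is an instance.

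## 5 Short Proofs

This section shows that three restrictions in our lower bounds matter: the clocks are unbounded, there are no new variables, and unnegated equalities are limited.

**Bounded clocks.** There are $2N+2$ events, so confining their clocks to $\{0,\dots,2N+1\}$ excludes no ordering.

**Proposition 5.1.** *For a safe update program with finite domain, take integer clocks and add the bounds $0\le c_e\le2N+1$. Then both encodings have proofs over $\mathcal A^*$ of size $O(N^3)$.*

*Proof.* Let $R=\{f^n(d_0):n\ge0\}$. For $n=-1,\dots,2N+1$ and every $j$, derive

$$c_{r_j}>n\ \vee\ rv_j\in R .$$

The case $n=-1$ follows from the bounds. For the step, resolve on $\mathbf{RF_{TO}}$ for $r_j$. If $r_j$ selects $w_*$, then $rv_j\in R$. If it selects $w_i$, then $c_{r_i}<c_{r_j}$ and $rv_j=f(rv_i)$, so the clause for $(n-1,i)$ gives the conclusion. Each clause costs $O(N)$ steps. The clause for $(2N+1,0)$ contradicts the bounds and $rv_0\in\mathit{Bad}$. ∎

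**Auxiliary variables.** For the counter with bound $B$, let $p(v,i)$ be the atom $rv_i=rv_0-v$. For $1\le v\le B+1$ consider the *pigeon clause*

$$\bigvee_{i=1}^N p(v,i). \tag{4}$$

For $v=1$, it follows from $\mathbf{RF_{TO}}$ for $r_0$. If $p(v,j)$ holds with $v\le B$, then $rv_j>0$. So $r_j$ selects some $w_i$, and $p(v+1,i)$ holds. Each pigeon clause thus follows from the previous one in $O(N^2)$ steps.

The first $N+1$ pigeon clauses and the lemmas $\neg p(v,i)\vee\neg p(v',i)$ for $v\ne v'$ are propositionally unsatisfiable. With new atoms, therefore, $O(N^3)$ theory lemmas suffice. This is why we count all clauses of a proof, whereas [7] counts lemmas.

**Proposition 5.2.** *Let $B\ge N$. For $1\le v\le N+1$ and $1\le i\le N$, add a variable $\xi_{v,i}$ defined by*

$$0\le\xi_{v,i}\le1,\qquad p(v,i)\Rightarrow\xi_{v,i}\ge1,\qquad \neg p(v,i)\Rightarrow\xi_{v,i}\le0 .$$

*Then both encodings of the counter have proofs over linear atoms of size $O(N^3)$, with $O(1)$ unnegated compound equalities per clause.*

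*Proof.* Follow the derivation of (4). In each case, use the definitions to replace $p(v,i)$ by $\xi_{v,i}\ge1$ before combining it with the other cases. This gives $\bigvee_i\xi_{v,i}\ge1$, and hence $\sum_i\xi_{v,i}\ge1$, for each $v\le N+1$.

For fixed $i$, the atoms $p(v,i)$ exclude each other. So for each $v$ we obtain $\xi_{v,i}\le0\vee\sum_{v'}\xi_{v',i}\le1$ in $O(N)$ steps. Together these clauses give $\sum_v\xi_{v,i}\le1$.

The sum of all the $\xi_{v,i}$ is now at least $N+1$ and at most $N$, which is a single theory conflict. ∎

**Unlimited equalities.** Over the integers, one equality can record several congruences. This lets us carry out the proof of the weak pigeonhole principle by Maciel, Pitassi and Woods [11].

**Proposition 5.3.** *With integer values and $B=N^2$, both encodings of the counter have proofs over linear atoms of size $N^{O(\log N)}$.*

*Proof.* Derive (4) for all *pigeons* $v\le N^2$. Let $n=\lceil\log_2N\rceil$. Choose distinct primes $\pi_0,\dots,\pi_n>N^2$, and put $\mu_e=\prod_{e'\ne e}\pi_{e'}$.

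A *walk* of depth $d\le n$ is a sequence $\omega=(v_d,i_d)\cdots(v_0,i_0)$ of pairs of a pigeon and a writing thread. Its *end* is $i_0$, and its atom is

$$E(\omega):\qquad\sum_{e=0}^d\mu_e\,(rv_{i_e}-rv_0+v_e)=0 .$$

Two walks of equal depth *clash* if $i_e=i'_e$ and $v_e\ne v'_e$ for some $e$. Reducing modulo $\pi_e$ shows that their atoms exclude each other. The implication $p(v,i)\wedge E(\omega)\Rightarrow E((v,i)\omega)$ is also valid for walks of depth less than $n$. For a set $W$ of walks, write $[W]=\bigvee_{\omega\in W}E(\omega)$.

A *system* on a set $U$ of threads gives each pigeon $v$ a set $W_v$ of walks. All these walks have one depth and end in $U$. Walks of different pigeons that have the same end must clash. The pigeon clauses give the clauses $[W_v]$ of a system of depth $0$ on all writing threads.

We refute the clauses of a system recursively. If $|U|\le1$, the clauses of any two pigeons contradict each other. Otherwise split $U$ into halves $U'$ and $U''$, and index the pigeons as $\langle b,i\rangle$ with $1\le b,i\le N$. Let $X_b$ be the set of walks in $\bigcup_iW_{\langle b,i\rangle}$ that end in $U'$. Let $Y_{b,i}$ be the set of walks in $W_{\langle b,i\rangle}$ that end in $U''$.

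Fix $b$. For every $v$, use (4) to derive

$$[X_b]\ \vee\ \big[\{(v,i)\omega:\ 1\le i\le N,\ \omega\in Y_{b,i}\}\big].$$

The sets on the right form a system on $U''$. Indeed, take walks of two different pigeons with the same end. They clash in the new pair if their threads $i$ agree, and in an old pair otherwise. Refute this system while carrying $[X_b]$ along. This derives $[X_b]$, or a subclause of it.

Once all the $[X_b]$ are available, use (4) to derive $[\{(v,b)\omega:1\le b\le N,\ \omega\in X_b\}]$ for every $v$. By the same reasoning these sets form a system on $U'$, which we refute in turn.

The recursion has depth at most $n$ and branching $N+1$. There are $N^{O(\log N)}$ walks, and the work in each call is polynomial in their number. ∎

## 6 Conclusion

No choice of new linear inequalities over the input variables gives short proofs for the challenge problem of [7] with real clocks. Auxiliary variables do. As [7] recalls, the program goes back to Owicki and Gries [14], who used it to motivate auxiliary variables in program logics. Theorem 4.2 and Proposition 5.2 give a quantitative counterpart for SMT proofs.

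The future work proposed in [7] centres on the value constraints. Theorem 4.3 shows that the clocks are an obstacle of their own, which no value predicate removes. Proposition 5.1 shows that a redundant-looking bound on the clocks can shorten proofs exponentially.

Theorem 4.3 is in the spirit of the complexity gaps of Riis [16] and of Dantchev and Riis [6]. Finding the earliest thread that reads an unreachable value is a relativized least number principle. The hardness of such principles for resolution and its bounded-conjunction extensions is studied in [5, 6]. Our proof also adapts the greedy restrictions of Beame and Pitassi [2], the subadditive clause measure of Ben-Sasson and Wigderson [3], and Razborov's encoding method for switching lemmas [15]. The new element is the use of levels and caps to control linear atoms of unbounded arity.

Several questions remain open here. We do not settle the case $B=N$ with unlimited unnegated equalities. For integer values, Proposition 5.3 shows that an exponential bound there would have to use the tightness of the assertion. Our bounds do not cover bit-blasting, so they leave the conjecture of [7] on bit-blasted proofs untouched. We also make no claim that the exponent $1/4$ is optimal.

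## References

1. J. Alglave, D. Kroening, M. Tautschnig. Partial orders for efficient bounded model checking of concurrent software. CAV 2013.
2. P. Beame, T. Pitassi. Simplified and improved resolution lower bounds. FOCS 1996.
3. E. Ben-Sasson, A. Wigderson. Short proofs are narrow – resolution made simple. J. ACM 48, 2001.
4. N. Bjørner, B. Dutertre, L. de Moura. Accelerating lemma learning using joins – DPLL(⊔). LPAR 2008.
5. S. Dantchev, B. Martin. Relativisation makes contradictions harder for Resolution. arXiv:1304.4287.
6. S. Dantchev, S. Riis. On relativisation and complexity gap for resolution-based proof systems. CSL 2003.
7. L. Hadarean, A. Horn, T. King. A concurrency problem with exponential DPLL(T) proofs. arXiv:1506.01602.
8. E. A. Hirsch, D. Sluch. Eliminating rounding and tropical resolution: Min-plus PCR, Res(LP), and Res(CP) are polynomially equivalent. arXiv:2612.38111.
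9. A. Horn, D. Kroening. On partial order semantics for SAT/SMT-based symbolic encodings of weak memory concurrency. FORTE 2015.
10. J. Krajíček. Discretely ordered modules as a first-order extension of the cutting planes proof system. J. Symbolic Logic 63, 1998.
11. A. Maciel, T. Pitassi, A. Woods. A new proof of the weak pigeonhole principle. J. Comput. Syst. Sci. 64, 2002.
12. K. McMillan, A. Kuehlmann, M. Sagiv. Generalizing DPLL to richer logics. CAV 2009.
13. L. de Moura, D. Jovanović. A model-constructing satisfiability calculus. VMCAI 2013.
14. S. Owicki, D. Gries. An axiomatic proof technique for parallel programs I. Acta Informatica 6, 1976.
15. A. Razborov. Bounded arithmetic and lower bounds in Boolean complexity. Feasible Mathematics II, 1995.
16. S. Riis. A complexity gap for tree resolution. Computational Complexity 10, 2001.
17. R. Robere, A. Kolokolova, V. Ganesh. The proof complexity of SMT solvers. CAV 2018.

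## A Proof of the Stratification Lemma

We prove Lemma 2.1. Put $a=3k$ and $q=1/(12k)$, so that $a/m=aq=1/4$. As $N$ is large, we have $k\ge4$ and $N+1\le2^k$. Recall that $\Pi$ has at most $2^k$ clauses and at most $2^k$ forms.

**Removing clauses with many links.** We first build a prefix of the early list. Threads among $1,\dots,N$ that are not in the prefix are *free*. A clause is *settled* if it contains a link $z_j=z_i+1$ with $j$ directly after $i$ in the prefix. An unsettled clause $C$ is *dense* if $G_C$ has more than $4Nk$ edges between free threads.

There are at most $N^2$ links between free threads. So one of them, say $z_j=z_i+1$, occurs in at least a fraction $4k/N$ of the dense clauses. Append $i$ and $j$ to the prefix. After $\lfloor N/4\rfloor$ such steps, the number of dense clauses is at most

$$2^k\exp\!\big(-4k\lfloor N/4\rfloor/N\big)<1 .$$

At least $N/2$ threads remain free. Settled clauses will be true at every configuration, so from now on we consider only unsettled ones.

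**The random choice.** Prefix threads have level $0$, and thread $0$ has level $m$. Independently, each free thread gets level $0$ with probability $1/2$, and each positive level with probability $1/(2m)$. Free threads of level $0$ follow the prefix in numerical order. Each free thread of positive level then floats independently with probability $q$ and, if it floats, receives a uniform residue.

Whether a form $\ell$ is balanced depends only on $\lambda$, and so does the function $\hat\ell$. We bound five failure probabilities, each by $o(1)$.

**Property (G2).** Call a free thread *heavy* for $C$ if it has more than $N/8$ free neighbours in $G_C$. There are at most $64k$ heavy threads. Let $H_C$ consist of those that float.

Fix $C$, a set $J$ of at most two free threads that are not heavy, a positive level and a residue. At least $N/4$ free threads have no neighbour in $J$. The number of them that float with the given level and residue is binomial, with mean at least

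$$\frac N4\cdot\frac q{2mL}=\frac N{1152\,Lk^2}\ge\frac{51^4k^2}{1152}\ge8t .$$

By Chernoff's bound, this number is at most $2t$ with probability at most $e^{-t}$. There are at most $2^k(N+1)^2mL$ choices, so (G2) fails with probability $o(1)$.

**Balanced forms are narrow.** The *support* of a form is the set of free threads with nonzero coefficient. A form is *narrow* if its support has at most $a$ members.

Fix a form that is not narrow, and take $a$ threads from its support. Generate the levels as $\lambda(i)=b_ig_i$, where $b_i$ is a fair bit and $g_i$ is uniform in $\{1,\dots,m\}$. Suppose the $a$ threads show $d$ distinct values of $g_i$, and choose one representative for each value. Once everything except the representatives' bits is fixed, at most one setting of these $d$ bits balances the form.

When the $a$ values $g_i$ are revealed in turn, each is new with probability at least $1-a/m=3/4$. So the form is balanced with probability at most

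$$\mathbb E\,2^{-d}\le(5/8)^{3k}\le4^{-k}.$$

With probability at least $1-2^{-k}$, all balanced forms are narrow.

**Few positive coefficients.** Say that $\ell$ *fails at level $g\ge1$* if $A_g(\ell)<0$ and $A_{g'}(\ell)=0$ for all $g'>g$. If some form of $\mathcal L_C$ fails at some level, then $C$ is true at every configuration.

Let $R_C$ be the set of free threads of positive level that have a positive coefficient in a narrow balanced form of $\mathcal L_C$. Call $\lambda$ *exceptional for $C$* if no form of $\mathcal L_C$ fails and $|R_C|>ak$. We claim that this has probability at most $4^{-k}$.

Given an exceptional $\lambda$, choose threads $i_1,\dots,i_k\in R_C$ and narrow balanced forms $\ell_1,\dots,\ell_k\in\mathcal L_C$ in turn. Take $i_s$ outside the supports of $\ell_1,\dots,\ell_{s-1}$, and take $\ell_s$ with a positive coefficient on $i_s$. This is possible because $|R_C|>ak$. For $U\subseteq\{i_1,\dots,i_k\}$, let $\lambda_U$ be $\lambda$ with the threads of $U$ moved to level $0$.

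Let $U$ be nonempty, and let $g$ be the highest original level of its members. Three facts hold under $\lambda_U$.

1. No form of $\mathcal L_C$ fails above $g$, because the sums above $g$ are unchanged.
2. Some narrow form of $\mathcal L_C$ fails at $g$. To see this, let $i_s$ be the first member of $U$ with original level $g$. No later chosen thread is in the support of $\ell_s$. Hence $A_g(\ell_s)$ has dropped from $0$ by the positive coefficient of $i_s$, while the higher sums are still $0$.
3. Every form of $\mathcal L_C$ that fails at $g$ has in its support a member of $U$ with original level $g$. Otherwise it would also fail under $\lambda$.

So $\lambda_U$ determines $g$, as the highest level at which a form of $\mathcal L_C$ fails. It also determines the first narrow form that fails there, in a fixed order of $\mathcal L_C$. One number in $\{1,\dots,a\}$ then names a member of $U$ with original level $g$ in that form's support, and we can restore its level.

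Repeating this, we recover $\lambda$ from $\lambda_{\{i_1,\dots,i_k\}}$ and $k$ such numbers. The map $\lambda\mapsto\lambda_{\{i_1,\dots,i_k\}}$ is thus at most $a^k$-to-one, and it multiplies probabilities by $m^k$. The exceptional $\lambda$ therefore have total probability at most $(a/m)^k=4^{-k}$, as claimed.

With probability at least $1-2^{-k}$, $\lambda$ is exceptional for no clause. Condition from now on on such a $\lambda$ for which, in addition, all balanced forms are narrow. Consider only clauses $C$ for which no form of $\mathcal L_C$ fails.

**Property (G1).** The set $P_C$ consists of the floating members of a set determined by $\lambda$, namely $R_C$ together with the supports of the balanced forms in $\mathcal X_C$. That set has at most $2ak=6k^2$ members. Hence

$$\mathbb E\,2^{|P_C|}\le(1+q)^{6k^2}\le e^{k/2}\le2^k .$$

By Markov's inequality, $|P_C|>3k$ has probability at most $4^{-k}$. So (G1) fails for some clause with probability at most $2^{-k}$.

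**Property (G3).** Fix $C$ and a set $K$ of at most $\kappa$ free threads of positive level. Each $u\in\mathbb R^K$, extended by zeros, defines a family

$$\mathcal F=\{\ell\in\mathcal L_C:\ \ell\text{ is balanced and }\hat\ell(u)<0\}.$$

Any $n$ affine functions on $\mathbb R^\kappa$ have at most $\sum_{i\le\kappa}2^i\binom ni\le(2n+1)^\kappa$ sign patterns. The number of triples $(C,K,\mathcal F)$ is therefore at most

$$2^k\,(N+1)^\kappa\,(2^{k+1}+1)^\kappa\le2^{k+(2k+2)\kappa}\le2^{t-k}.$$

These triples depend only on $\lambda$.

For each triple, run the following process, starting from $Q=\emptyset$. While some form of $\mathcal F$ has no member of $Q$ in its support, take the first such form. For the threads of its support that lie outside $K$ and have not yet been examined, reveal whether they float. Add those that do to $Q$. If none does, *abort*.

Suppose a round examines $s\le a$ threads of positive level, of which $X$ float. Conditioned on the earlier rounds,

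$$\mathbb E\big[2^X\mathbf 1_{X>0}\big]=(1+q)^s-(1-q)^s\le e^{1/4}-\tfrac34<1 .$$

So $2^{|Q|}$, replaced by $0$ after an abort, has expectation at most $1$ at the end. The probability that the process finishes without aborting and has $|Q|>t$ is at most $2^{-t}$. With probability at least $1-2^{-k}$, this happens for no triple.

Assume so. Let $C$ be false at $y$, let $K$ be a set of at most $\kappa$ floating threads, and take the family defined by $u=y^K$. Suppose its process aborted at a form $\ell$. Then $\ell$ would mention no floating thread outside $K$. This would give $\hat\ell(y)=\hat\ell(y^K)<0$ and make $C$ true at $y$. Hence the process finishes without aborting, and its set $Q$ satisfies (G3).

The failure probabilities sum to $o(1)$, so a stratification with all the required properties exists. ∎
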